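# Instance-Optimal Pure Exploration for Optimal Transport and Network Flows in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real-valued combinatorial pure exploration (R-CPE-MAB) when the actions are transport plans or, more generally, flows in a network. The sample complexity is bounded below in terms of the value $\mathrm{Low}$ of a program with exponentially many constraints. Finding its most violated constraint is a convex maximization problem. We show that this program nevertheless has a fully polynomial-time approximation scheme, for every network and every optimal flow, however degenerate. This yields a polynomial-time $\delta$-correct algorithm that pulls $2(1+\epsilon)R^2\,\mathrm{Low}\log(1/\delta)$ arms in expectation, plus an explicit polynomial lower-order term. The constant $2$ is optimal on every instance. The main step is a graph theorem: in a mixed graph, a simple cycle maximizing weight divided by *squared* cost can be found in pseudo-polynomial time. Without the square, the problem is NP-hard even for unit weights and costs.

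## 1 Introduction

In combinatorial pure exploration (CPE-MAB), a player samples $d$ arms with unknown mean vector $\mu$ in order to identify $\pi^*=\arg\max_{\pi\in\mathcal A}\mu^\top\pi$, where $\mathcal A\subseteq\{0,1\}^d$ (Chen et al. 2014). Nakamura and Sugiyama (2024) studied the real-valued version, R-CPE-MAB, for exponentially large $\mathcal A\subset\mathbb R^d$. Their leading example is optimal transport, where the cost of each road can only be learned from noisy surveys.

As the error probability $\delta$ tends to zero, the optimal sample complexity is $2R^2\,\mathrm{Low}\log(1/\delta)$, where $R^2$ is the noise variance and $\mathrm{Low}$ is defined in Section 3. The question is whether an efficient algorithm can attain it. General methods that come close enumerate the actions (Fiez et al. 2019) or the vertices adjacent to a candidate optimum (Carlsson et al. 2024). The efficient methods of Chen et al. (2017) need binary actions. The bound stated by Nakamura and Sugiyama covers transport plans, but it exceeds the lower bound by a factor that is unbounded even for two suppliers and three demanders.

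Two extreme cases of optimal transport are easy. If the optimal plan is nondegenerate, it has fewer than $d$ adjacent vertices. If all plans are binary, as in the assignment problem, each coordinate can leave its optimal value in only one direction, and standard dynamic programming applies.

Ordinary instances lie between these extremes. Take uniform marginals on $2m$ suppliers and $3m$ demanders, and suppose the optimal plan splits into $m$ blocks. It then has at least $(m-1)!$ adjacent vertices, and each positive coordinate can move in either direction. The competitors of such a plan are the simple cycles of a *mixed* graph, one with both directed arcs and undirected edges. In mixed graphs, even detecting a negative cycle is NP-complete (Arkin and Papadimitriou 1985).

We show that this obstacle does not affect pure exploration.

1. We give a fully polynomial-time approximation scheme (FPTAS) for the most confusing cycle (Theorem 2), and hence for $\mathrm{Low}$ and the optimal allocation of samples (Theorem 4).
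2. We give a polynomial-time algorithm, Flow-Explore, that attains the lower bound with its exact leading constant on every optimal transport and minimum-cost flow instance (Theorem 5).

## 2 Problem Formulation

We are given a directed network with $d\ge2$ arcs, and each arc $s\in[d]$ is an arm. The feasible region $\mathcal C\subset\mathbb R^d$ consists of the flows with prescribed node balances and finite lower and upper bounds on each arc. The action set $\mathcal A$ is the set of vertices of $\mathcal C$. Optimal transport is the case of a complete bipartite network, with $-\mu_s$ the mean cost of road $s$.

A pull of arm $s$ returns an independent $R$-sub-Gaussian reward with mean $\mu_s$, where $R$ is known. An algorithm is *$\delta$-correct* if, whenever $\pi^*$ is unique, it outputs $\pi^*$ with probability at least $1-\delta$. Its total number of pulls is $T$.

Let $k$ be a known upper bound on the length of a simple cycle in the underlying undirected graph. The number of nodes always qualifies. For transport between $a$ suppliers and $b$ demanders we can take $k=2\min\{a,b\}\le2\sqrt d$.

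### Technical Assumptions

We assume that $\pi^*$ is unique and that no coordinate is constant on $\mathcal C$. Constant coordinates can be found and deleted in advance. We make no nondegeneracy or integrality assumption. Running time counts elementary operations on real numbers. In this model, optimal flows and node potentials can be computed in polynomial time (Tardos 1985).

## 3 Lower Bound of R-CPE-MAB on Networks

### Explicit and Implicit Forms

For $\tau\in\mathbb R^d_{>0}$ write $\|y\|_\tau^2=\sum_s y_s^2/\tau_s$. The implicit hardness measure is

$$\mathrm{Low}(\mu)=\min\Big\{\sum_s\tau_s:\ \|\pi^*-\pi\|_\tau\le\mu^\top(\pi^*-\pi)\ \text{ for all }\pi\in\mathcal A\Big\}.\tag{1}$$

The explicit measure of Nakamura and Sugiyama is $\mathbf H=\sum_s\Delta_{(s)}^{-2}$. Here the *G-gap* $\Delta_{(s)}$ is the minimum of $\mu^\top(\pi^*-\pi)/|\pi^*_s-\pi_s|$ over actions with $\pi_s\ne\pi_s^*$.

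For Gaussian rewards of variance $R^2$, the change-of-measure bound (Garivier and Kaufmann 2016; Fiez et al. 2019) says that every $\delta$-correct algorithm satisfies

$$\mathbb E[T]\ge 2R^2\,\mathrm{Low}(\mu)\log\frac1{2.4\delta}.\tag{2}$$

For a flow $\pi$, let $\mathcal Y(\pi)\subset\{0,\pm1\}^d$ consist of the signed incidence vectors $y$ of simple cycles such that $\pi+ty\in\mathcal C$ for small $t>0$. We use the flow decomposition theorem (Ahuja, Magnanti and Orlin 1993):

**(F)** For $\pi,\pi'\in\mathcal C$, the vector $\pi'-\pi$ is a positive combination of vectors $y\in\mathcal Y(\pi)$ such that $-y\in\mathcal Y(\pi')$ and $y_s=0$ whenever $\pi_s=\pi'_s$.

In particular, $\pi$ is optimal for $\nu$ if and only if $\nu^\top y\le0$ for all $y\in\mathcal Y(\pi)$.

**Proposition 1.** *A vector $\tau$ is feasible for (1) if and only if $\|y\|_\tau\le-\mu^\top y$ for all $y\in\mathcal Y(\pi^*)$. Moreover,*

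$$\Delta_{(s)}=\min\{-\mu^\top y:\ y\in\mathcal Y(\pi^*),\ y_s\ne0\},\qquad \mathbf H\le\mathrm{Low}(\mu)\le k\mathbf H.$$

Thus each G-gap takes at most two shortest-path computations. However, the G-gaps give $\mathrm{Low}$ only up to a factor of $k$.

### Computing the Implicit Form

Consider a mixed graph in which each directed *arc* $a$ has a cost $c_a\ge0$ and each undirected *edge* $e$ has a weight $v_e\ge0$. Edges cost nothing and can be traversed in either direction. A *cycle* is a closed walk with no repeated vertex, other than a walk back and forth along one edge. Write $c(C)$ and $v(C)$ for its total cost and weight. Let $n$ bound the number of vertices, arcs and edges.

**Theorem 2.** *Suppose that some cycle has positive weight and that every such cycle has positive cost. For every $\epsilon\in(0,1)$, a cycle whose ratio $v(C)/c(C)^2$ is at least $1-\epsilon$ times the maximum can be found deterministically in time $\mathrm{poly}(n,1/\epsilon)$.*

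The square is essential. Suppose the edges form a perfect matching and all weights and costs equal one. Then the maximum of $v(C)/c(C)$ equals one exactly when some cycle alternates between edges and arcs. Deciding this is NP-complete (Nguyễn and Straßburger 2023).

A dynamic program over walks fails because it can collect weight by following a chain of edges and later retracing it. The square gives us a way to detect this. It forces cheap closed walks to carry almost no net flow on the edges. Hence a walk that can be closed cheaply is almost determined, as a flow on the edges, by its endpoints. We use this to split an optimal cycle recursively, at points where a short label rules out retracing at all scales at once. We then show that the walk assembled by the resulting dynamic program repeats no edge.

The polynomial in Theorem 2 has a very large degree, which we have not tried to reduce. A much simpler method loses only a logarithm.

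**Proposition 3.** *Under the same assumptions, a cycle whose ratio is within a factor $8(\lceil\log_2n\rceil+1)$ of the maximum can be found in time $O(n^9)$.*

Theorem 2 approximately separates the constraints of (1), which gives the following.

**Theorem 4.** *Let $\nu\in\mathbb R^d$ have a unique optimal flow, and let $\eta\in(0,1/2]$. In time $\mathrm{poly}(d,1/\eta)$ one can compute a vector $\tau$ that is feasible for (1) with $\nu$ in place of $\mu$ and satisfies $\sum_s\tau_s\le(1+\eta)\mathrm{Low}(\nu)$.*

## 4 Flow-Explore Algorithm

### Outline of the Flow-Explore Algorithm

We use the explore-then-verify scheme of Karnin (2016) and Chen et al. (2017). Exploration estimates each arm to a small fraction of its G-gap. Verification tests the resulting candidate on fresh samples, allocated by Theorem 4.

**Algorithm 1: Flow-Explore.** The input is $\delta\in(0,1/e]$ and $\epsilon\in(0,1]$. Put $L=\log(1/\delta)$ and $\eta=\epsilon/12$. For rounds $j=1,2,\dots$:

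1. Discard earlier samples, set $\beta_j=\log(4d^2\,16^jL)$, and pull each arm once. Let $m_s$ and $\hat\mu_s$ denote the current count and sample mean of arm $s$, and let $r_s=R\sqrt{2\beta_j/m_s}$.
2. Compute an optimal flow $\hat\pi$ for $\hat\mu$, and compute $\hat\Delta_s=\min\{-\hat\mu^\top y:y\in\mathcal Y(\hat\pi),\,y_s\ne0\}$ for each $s$. Call $s$ *unsettled* if $kr_s>\eta\hat\Delta_s$. If no arm is unsettled, go to step 4.
3. If $\sum_sm_s=d2^j$, start the next round. Otherwise pull an unsettled arm with the smallest count and return to step 2.
4. Compute $\tau$ from Theorem 4 with $\nu=\hat\mu$. Draw
$$N_s=m_s+\left\lceil\frac{2R^2(L+j)\tau_s}{(1-2\eta)^2}\right\rceil$$
new samples from each arm $s$, and let $\tilde\mu_s$ be their mean.
5. If $|\tilde\mu_s-\hat\mu_s|\le2r_s$ for all $s$, output $\hat\pi$. Otherwise start the next round.

### Sample Complexity Upper Bound of the Flow-Explore Algorithm

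**Theorem 5.** *Flow-Explore is $\delta$-correct and runs in time $T\cdot\mathrm{poly}(d,1/\epsilon)$. With $X=R^2k^2\mathbf H/\epsilon^2+d$,*

$$\mathbb E[T]\le 2(1+\epsilon)R^2\,\mathrm{Low}(\mu)\log\frac1\delta+O\Big(X\log\Big(X\log\frac1\delta\Big)\Big),$$

*where the hidden constant is universal.*

If Proposition 3 replaces Theorem 2, the same proof gives this bound multiplied by $O(\log d)$.

**Comparison to the Lower Bounds.** Choosing $\epsilon=L^{-1/3}$ gives

$$\mathbb E[T]\le2R^2\,\mathrm{Low}(\mu)\,L+\tilde O\big(R^2k^2\mathbf H\,L^{2/3}+d\big).$$

The first term matches (2). Since $\mathbf H\le\mathrm{Low}$, it dominates the term involving $\mathbf H$ once $L$ exceeds a polynomial in $k$ and logarithmic factors. Neither $|\mathcal A|$ nor the magnitudes of the supplies and demands enter the bound.

**Comparison with Existing Works in the R-CPE-MAB.** The bound stated for GenTS-Explore by Nakamura and Sugiyama (2024) has leading term $O(R^2L\sum_sV_s/\Delta_{(s)}^2)$, where

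$$V_s=\max_{\pi,\pi'\in\mathcal A:\ \pi_s\ne\pi_s^*}\frac{|\pi_s-\pi'_s|\,\|\pi-\pi'\|_1}{|\pi^*_s-\pi_s|^2}.$$

Take supplies $(1+t,2-t)$ with $0<t<1$ and three unit demands, and suppose the optimal plan has first row $(1,t,0)$. The plans with first rows $(1,0,t)$ and $(0,1,t)$ give $V_s\ge4/t^2$ for the second entry. By Proposition 1, neither $\mathrm{Low}$ nor the G-gaps depend on $t$. The improvement in Theorem 5 is therefore unbounded, even with six arms.

**Comparison with Existing Works in the Ordinary CPE-MAB.** Chen et al. (2017) attain a leading term $O(\mathrm{Low}\cdot L)$ efficiently for paths, matchings and spanning trees. Tzeng et al. (2023) address efficient asymptotic optimality for binary actions with semi-bandit feedback. For binary actions, $\|\pi-\pi^*\|_\tau^2$ is an affine function of $\pi$. This fails for general transport plans, and Theorem 2 takes its place.

**Comparison with Existing Works in the Transductive Bandits Literature.** The efficient version of Peace (Katz-Samuels et al. 2020) is stated for binary actions. It pays $(\gamma_*+\mathrm{Low})L$ up to logarithms, where $\gamma_*$ is a squared Gaussian width, and its authors leave open whether efficiency requires this loss. The loss is polynomial on networks. Consider unit-capacity circulations on a ring of $m$ pairs of parallel arcs, each of mean $-1/m$. Then $\mathrm{Low}=2m^2$, while $\gamma_*=\Theta(m^3)$. Theorem 5 removes this loss from the leading term for all flow problems.

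## 5 Conclusion

For optimal transport and all minimum-cost flow problems, the instance-dependent lower bound of R-CPE-MAB can be approximated and attained in polynomial time, with the optimal leading constant. This is a complexity result, and Theorem 2 is not practical as it stands. We do not claim that the lower-order term in Theorem 5 is optimal, and our argument does not cover general linear programs.

## A Proof of Proposition 1

By (F), the sets $\mathcal Y(\pi^*)$ and $\{\pi-\pi^*:\pi\in\mathcal A\}$ generate the same convex cone. Each of the inequalities $\|y\|_\tau\le-\mu^\top y$ and $\Delta|y_s|\le-\mu^\top y$, for $\Delta\ge0$, is preserved under nonnegative combinations. So each holds on one generating set exactly when it holds on the other. This proves the two characterizations. Finally, every feasible $\tau$ has $\tau_s\ge\Delta_{(s)}^{-2}$, and $\tau_s=k\Delta_{(s)}^{-2}$ is feasible. ∎

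## B Proof of Theorem 2

### Reduction to Unit Weights

Try every possibility for the largest cost $\bar c$ and the largest weight $\bar v$ on an optimal cycle, and delete the arcs and edges that exceed them. With $D=\lceil4n/\epsilon\rceil$, round costs up to multiples of $\bar c/D$ and weights down to multiples of $\bar v/D$. No ratio increases. For the correct choice, the optimal cycle retains at least a fraction $(1-\epsilon/4)/(1+\epsilon/4)^2\ge1-\epsilon$ of its ratio. Rescale the costs and weights to integers in $\{0,\dots,D\}$.

Put $q=10^7$. Replace an edge of weight $j\ge1$ by a path of $qj$ edges of weight one. Replace an edge of weight zero by two opposite arcs of cost zero. It now suffices to solve the problem *exactly* for unit weights and polynomially bounded integer costs.

The *size* $|J|$ of a walk $J$ is its number of edge steps, counted with multiplicity. Fix a reference direction for each edge, and let $y(J)$ be the vector of net numbers of traversals of the edges. Fix an optimal cycle $C^*$, with size $M\ge q$ and cost $B$, and put $K=M/B^2$. Every cycle satisfies $|C|\le Kc(C)^2$. The algorithm tries all pairs $(M,B)$, and we analyze the correct pair.

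### Useful Lemmas

*Loop erasure* reads a closed walk step by step. Whenever the part not yet erased revisits a vertex, it erases the loop just closed. Each erased loop is either a cycle or two steps along one edge in opposite directions. In the second case we call the two steps a *pair*. Pairs do not cross, because all steps between the members of a pair were erased earlier.

**Lemma 6.** *A closed walk $Z$ has at most $Kc(Z)^2$ unpaired edge steps. In particular, $\|y(Z)\|_1\le Kc(Z)^2$.*

*Proof.* The erased cycles $C_i$ satisfy $\sum_i|C_i|\le K\sum_ic(C_i)^2\le Kc(Z)^2$. Pairs contribute nothing to $y(Z)$. ∎

For all vertices $x,x'$, fix a cheapest simple path $Q(x,x')$ from $x$ to $x'$, if one exists. For a walk $J$ from $x$ to $x'$, define

$$\ell(J)=c(J)+c(Q(x',x)),\qquad \bar y(J)=-y(Q(x',x)),$$

with $\ell(J)=\infty$ if there is no return path. By the triangle inequality, $\ell$ is subadditive under concatenation and does not increase on passing to a subwalk. For a closed walk, $\ell$ equals the cost. Lemma 6 gives

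$$\|y(J)-\bar y(J)\|_1\le K\ell(J)^2.\tag{3}$$

Put $\theta=1/12000$, and call $J$ *round* if $K\ell(J)^2\le\theta|J|$. An *orientation* is a vector of the form $\sigma=-y(Q(x',x))$. There are polynomially many orientations, and their entries lie in $\{0,\pm1\}$.

Place a *cut point* just before each edge step of $C^*$. This divides $C^*$ into $M$ *units*. An *interval* is a sequence of consecutive units.

**Lemma 7.** *For every interval $I$ of size $N\ge2$, there are a cut point $z$ and an orientation $\sigma$ such that:*

1. *$z$ divides $I$ into two parts, each of size at least $N/4$;*
2. *every round interval $J\subseteq I$ with endpoint $z$ satisfies $\langle\bar y(J),\sigma\rangle\ge0.979|J|$.*

*Proof.* Call an interior cut point *bad* if no orientation gives property 2. At least $\lfloor N/2\rfloor\ge N/3$ cut points have property 1, so it suffices to show that at most $0.3N$ are bad.

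Let $U(z)$ be the union of the longest round interval in $I$ ending at $z$ and the longest one starting at $z$. If neither exists, $z$ is not bad and we ignore it. By subadditivity, $K\ell(U(z))^2\le2\theta|U(z)|$.

We use the Vitali covering argument. Go through the sets $U(z)$ in order of decreasing size, selecting each one that shares no unit with those already selected. Call the selected intervals $U_1,U_2,\dots$. Assign each $z$ to a selected $U_i$ that shares a unit with $U(z)$ and is at least as large.

Let $\hat U_i$ be the union of the sets $U(z)$ over the points $z$ assigned to $U_i$. It is an interval covered by three of these sets, so $K\ell(\hat U_i)^2\le18\theta|U_i|$. Put $\sigma_i=\bar y(\hat U_i)$. Say that a step along an edge $e$ *disagrees* if its sign differs from $(\sigma_i)_e$. Since $C^*$ uses each edge at most once, (3) shows that $\hat U_i$ has at most $18\theta|U_i|$ disagreeing steps.

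Call a subinterval of $\hat U_i$ *crowded* if more than $1/100$ of its edge steps disagree. Choose a crowded subinterval with the leftmost start, and repeat to its right. The chosen subintervals are disjoint, so their total size is at most $1800\theta|U_i|$. They contain the first unit of every crowded subinterval. Hence at most $1800\theta|U_i|$ cut points start a crowded subinterval. Symmetrically, at most that many end one.

Let $z$ be any other cut point assigned to $U_i$, and let $J\subseteq I$ be round with endpoint $z$. Then $J\subseteq\hat U_i$ is not crowded, so $\langle y(J),\sigma_i\rangle\ge0.98|J|$. By (3),

$$\langle\bar y(J),\sigma_i\rangle\ge(0.98-\theta)|J|\ge0.979|J|.$$

Thus the number of bad points is at most $3600\theta\sum_i|U_i|\le0.3N$. ∎

### The Dynamic Program

A *junction* is a triple $(x,\sigma,e)$ of a vertex, an orientation and an edge. A *state* consists of an initial junction $(x,\sigma,e)$, a final junction $(x',\sigma',e')$, a cost $c\le B$ and a size $N\le M$. For a walk $J$ from $x$ to $x'$ with this cost and size, the state determines $\ell(J)$, $\bar y(J)$, and whether $J$ is round. The state is *admissible* if it is not round, or if

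$$\langle\bar y(J),\sigma\rangle\ge0.979N\quad\text{and}\quad\langle\bar y(J),\sigma'\rangle\ge0.979N.$$

An admissible state is *derivable* in either of two cases.

- $N=1$, $e\ne e'$, and some walk of cost $c$ from $x$ to $x'$ consists of a step along $e$ followed by arcs only.
- For some junction, there is a derivable state from the initial junction to it, and a derivable state from it to the final junction. Their costs sum to $c$, their sizes sum to $N$, and each size is at least $N/4$.

There are polynomially many states, and the first case is a reachability problem with a cost counter. So in polynomial time we can find all derivable states and store one witnessing walk for each.

The algorithm then enumerates all cyclic sequences of at most $4q$ derivable states with matching junctions. For each sequence it concatenates the witnesses and applies loop erasure. It outputs the best cycle of positive size that it encounters. Since $q$ is an absolute constant, this takes polynomial time.

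We now identify a sequence that succeeds. Open $C^*$ at an arbitrary cut point and apply Lemma 7, obtaining a point $z_0$ and an orientation. Next regard $C^*$ as an interval from $z_0$ to $z_0$, and split it recursively by Lemma 7 until single units remain. This gives a binary tree of intervals. Each cut point receives a junction, consisting of its vertex, its orientation and the next edge of $C^*$.

Every node of size at most $M/4$ has an admissible state. Indeed, each of its endpoints was chosen by applying Lemma 7 to an interval containing that node. For $z_0$, this uses the size bound and property 1. By induction on size, these states are derivable.

Let $I_1,\dots,I_p$ be the maximal nodes of size at most $M/q$. Each has size greater than $M/(4q)$, so $p\le4q$. Their states therefore form one of the enumerated sequences. Let $P_1,\dots,P_p$ be the stored witnesses, and put $W=P_1\cdots P_p$. This closed walk has size $M$ and cost $B$.

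Attach the derivations of the $P_i$ below the upper part of the tree of $C^*$. This gives a tree for $W$ with the following properties.

- **(T1)** Leaves have size one, and each child has at least a quarter of the size of its parent.
- **(T2)** Nodes of size at most $M/4$ are admissible. Nodes that are adjacent along $W$ share a junction.
- **(T3)** Consecutive edge steps of $W$ use different edges.

Here and below, adjacency and subwalks of $W$ are understood cyclically.

### The Assembled Walk Repeats No Edge

**Lemma 8.** *Every closed subwalk $Z$ of $W$ satisfies $|Z|\le10^6Kc(Z)^2$.*

*Proof.* Suppose $N=|Z|>10^6Kc(Z)^2$, and apply loop erasure to $Z$. By Lemma 6, fewer than $10^{-6}N$ edge steps are unpaired. If $N\le10^6$, all edge steps are paired, and an innermost pair contradicts (T3). So assume $N>10^6$, and put $h=N/20$.

By (T1), the maximal nodes of size at most $h$ partition $W$ and have sizes in $(h/4,h]$. Let $J_1,\dots,J_m$ be those contained in $Z$, in order. At most $h$ edge steps of $Z$ precede $J_1$, and at most $h$ follow $J_m$. Hence $m\ge18$.

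Each $J_i$ is round, because

$$K\ell(J_i)^2\le Kc(Z)^2<2\cdot10^{-5}h<\theta h/4.$$

Let $\sigma$ be the orientation at the junction shared by $J_i$ and $J_{i+1}$. By (T2) and (3),

$$\langle y(J_iJ_{i+1}),\sigma\rangle\ge\tfrac{39}{40}\big(|J_i|+|J_{i+1}|\big).$$

Each edge step contributes at most one to the left side, and a pair contributes zero. So $J_iJ_{i+1}$ contains at most $h/40$ pairs.

Let $f_i$ and $b_i$ count the steps of $J_i$ whose partners lie after and before $J_i$, respectively. Subtracting internal pairs and unpaired steps gives

$$f_i+b_i\ge\frac h4-\frac{2h}{40}-\frac h{40}=\frac{7h}{40}.$$

Since pairs do not cross, exactly $\min\{f_i,b_{i+1}\}$ pairs join $J_i$ to $J_{i+1}$. Thus $\min\{f_i,b_{i+1}\}\le h/40$.

Let $i_0$ be the first index with $f_i>h/40$, or $m+1$ if there is none. For $i<i_0$ we have $b_i-f_i\ge h/8$. For $i>i_0$, induction gives $b_i\le h/40$ and $f_i\ge6h/40$, so $f_i-b_i\ge h/8$.

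Consider the number of pairs that straddle a position of $Z$. It is nonnegative and changes by $f_i-b_i$ across $J_i$. It is at most $h$ both at the start of $J_1$ and at the end of $J_m$. So at most eight indices precede $i_0$ and at most eight follow it. This gives $m\le17$, a contradiction. ∎

Call a closed subwalk of $W$ *cheap* if its cost is at most $4B/q$.

**Lemma 9.** *If $W$ visits a vertex twice, one of the two closed subwalks between these visits is cheap.*

*Proof.* Let their costs be $aB$ and $(1-a)B$. Let the visits lie in $P_i$ and $P_j$, possibly with $i=j$. In $C^*$, replace only $I_i$ and $I_j$ by $P_i$ and $P_j$. Each of these walks has size at most $M/q$, so the resulting closed walk $Z$ satisfies $\|y(Z)\|_1\ge M-4M/q$.

Corresponding pieces of $W$ and $C^*$ have equal costs. The two visits therefore split $Z$ into closed walks of costs $aB$ and $(1-a)B$ as well. Applying Lemma 6 to each gives

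$$M(1-4/q)\le M\big(a^2+(1-a)^2\big).$$

Hence $a(1-a)\le2/q$, and $\min\{a,1-a\}\le4/q$. ∎

### Obtain Theorem 2

By Lemma 8, every cheap closed subwalk $Z$ satisfies

$$|Z|\le10^6\cdot\frac M{B^2}\cdot\frac{4B}q\cdot c(Z)=0.4\,\frac MB\,c(Z).$$

Choose a family of cheap closed subwalks, with no steps in common, that covers as many steps of $W$ as possible. Let their total cost be $xB$. Removing them leaves a closed walk $W'$ with

$$c(W')=(1-x)B,\qquad |W'|\ge(1-0.4x)M>2.$$

Suppose two steps of $W'$ start at the same vertex. Their starting positions split $W$ into two closed subwalks. Each contains a step of $W'$, and each member of the family lies within one of them. By Lemma 9, one of the two is cheap. Substituting it for the members it contains would cover more steps, which is impossible.

So $W'$ is a cycle, and $|W'|\le Kc(W')^2$. This reads $1-0.4x\le(1-x)^2$, which forces $x=0$. All $M$ edge steps of $W$ therefore lie on $W'$, and $W$ repeats no edge.

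Loop erasure of $W$ consequently produces no pairs, and its cycles have total size $M$ and total cost $B$. One of them has $|C|/c(C)\ge M/B$. Since $c(C)\le B$, its ratio $|C|/c(C)^2$ is at least $K$. ∎

## C Proof of Proposition 3

Round as in Appendix B with $\epsilon=1/2$, but do not subdivide edges. A *fork* from $x$ to $x'$ is a pair of walks. The first is $Q(x,x')$. The second is either a single step from $x$ to $x'$ or a walk $Q(x,z)Q(z,x')$. The *cost* of the fork is that of its second walk. Its *gain* is $\sum_ev_eu_e^2$, where $u$ is the vector $y$ of the second walk minus that of the first.

Halve the sequence of steps of an optimal cycle $C^*$ recursively. Associate with each piece the fork through its midpoint, or the single-step fork if the piece is one step. The vectors $u$ telescope to $y(C^*)$. They are integral, so $|u_e|\le u_e^2$, and the gains sum to at least $v(C^*)$.

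There are at most $\Lambda=\lceil\log_2n\rceil+1$ levels, so some level has total gain at least $v(C^*)/\Lambda$. Completing that level with single-step forks gives a closed chain of at most $n$ forks, with total cost at most $c(C^*)$.

For each of the $O(n^2)$ cost budgets, dynamic programming finds a closed chain of at most $n$ forks with maximum gain. Choose one walk from each fork, independently and uniformly. The resulting closed walk $Z$ stays within the budget. Since variances add, $\mathbb E\sum_ev_ey_e(Z)^2$ is at least a quarter of the gain. The method of conditional expectations finds an outcome at least this good.

By the triangle inequality, the cycles $C_i$ erased from $Z$ satisfy $(\sum_ev_ey_e(Z)^2)^{1/2}\le\sum_i\sqrt{v(C_i)}$. For the budget $c(C^*)$, one of them therefore has ratio at least $v(C^*)/(4\Lambda c(C^*)^2)$. Rounding loses a further factor of at most two.

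The dynamic program records the start vertex, the current vertex, the number of forks and the cost. It has $O(n^5)$ states with $O(n^2)$ transitions each, and it runs for $O(n^2)$ roundings. ∎

## D Proof of Theorem 4

Let $\pi$ be optimal for $\nu$. For a positive probability vector $\lambda$ and $y\in\mathcal Y(\pi)$, put $\rho_y(\lambda)=\|y\|_\lambda^2/(\nu^\top y)^2$. By Proposition 1 and scaling, $\mathrm{Low}(\nu)=\min_\lambda\max_y\rho_y(\lambda)$. Let $\lambda^*$ attain the minimum, and put $\zeta=\eta/5$.

**Finding a confusing cycle.** In the residual network of $\pi$, arm $s$ has a forward arc of cost $-\nu_s$ if $\pi_s$ is below its upper bound. It has a backward arc of cost $\nu_s$ if $\pi_s$ is above its lower bound. Optimal node potentials make all these costs nonnegative without changing the cost of any cycle.

If arm $s$ has both arcs, both now cost zero, and we replace them by an edge of weight $1/\lambda_s$. If it has a single arc $x\to x'$, we add a new vertex $z$. We then replace the arc by an arc $x\to z$ of the same cost and an edge $\{z,x'\}$ of weight $1/\lambda_s$.

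The cycles of this mixed graph correspond to $\mathcal Y(\pi)$, and their ratios are $\rho_y(\lambda)$. Their costs are positive because $\pi$ is the unique optimum. So Theorem 2 returns $y$ with $\rho_y(\lambda)\ge(1-\zeta)\max_{y'}\rho_{y'}(\lambda)$.

**Finding the allocation.** We use the information-directed weights of You et al. (2023). Start from the uniform $\lambda$. With $y$ the cycle returned for the current $\lambda$, repeat

$$p_s=(1-\zeta)\frac{y_s^2/\lambda_s}{\|y\|_\lambda^2}+\frac\zeta d,\qquad \lambda\leftarrow(1-\kappa)\lambda+\kappa p,\qquad \kappa=\frac{\zeta^3}{d^2}.$$

All iterates satisfy $\lambda_s\ge\zeta/d$. By the Cauchy–Schwarz inequality,

$$\sum_s\lambda_s^*\frac{p_s}{\lambda_s}\ge(1-\zeta)\frac{\|y\|_\lambda^2}{\|y\|_{\lambda^*}^2}\ge(1-\zeta)\frac{\rho_y(\lambda)}{\mathrm{Low}(\nu)}.$$

Each coordinate changes by a factor $1+x$ with $|x|\le\kappa d/\zeta\le1/2$, and $\log(1+x)\ge x-x^2$ in this range. So $\Phi=\sum_s\lambda_s^*\log\lambda_s$ increases by at least

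$$\kappa\Big((1-\zeta)\frac{\rho_y(\lambda)}{\mathrm{Low}(\nu)}-1-\zeta\Big).$$

This is at least $\kappa\zeta$ unless $\rho_y(\lambda)<\frac{1+2\zeta}{1-\zeta}\mathrm{Low}(\nu)$. Since $\Phi$ starts at $-\log d$ and is never positive, the latter occurs within $1+\lceil(\log d)/(\kappa\zeta)\rceil$ iterations.

Among these iterates, take the one with the smallest $\rho_y(\lambda)$, and output $\tau=\rho_y(\lambda)\lambda/(1-\zeta)$. It is feasible, and

$$\sum_s\tau_s\le\frac{1+2\zeta}{(1-\zeta)^2}\mathrm{Low}(\nu)\le(1+\eta)\mathrm{Low}(\nu).\qquad∎$$

## E Proof of Theorem 5

For $y\in\mathcal Y(\hat\pi)$ write $\hat g(y)=-\hat\mu^\top y$. When step 4 is reached, every arm $s$ on $y$ has $kr_s\le\eta\hat\Delta_s\le\eta\hat g(y)$. Hence

$$0<\sum_s|y_s|r_s\le\eta\,\hat g(y)\qquad\text{for all }y\in\mathcal Y(\hat\pi).\tag{4}$$

In particular, $\hat\pi$ is the unique optimum for $\hat\mu$, so Theorem 4 applies. Each exploration pull needs one flow computation and $O(d)$ shortest paths, and each round calls Theorem 4 at most once. This proves the time bound.

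### Correctness

Condition on the history up to step 4 of round $j$, and suppose $\hat\pi\ne\pi^*$. Fix $y\in\mathcal Y(\hat\pi)$ with $\mu^\top y>0$. By (4), acceptance implies $(\mu-\tilde\mu)^\top y\ge(1-2\eta)\hat g(y)$.

The counts $N_s$ are fixed and the samples are fresh. So the left side is centered and sub-Gaussian, with variance proxy

$$R^2\sum_s\frac{y_s^2}{N_s}\le\frac{(1-2\eta)^2\hat g(y)^2}{2(L+j)}.$$

Acceptance therefore has probability at most $e^{-L-j}$. The sum over $j\ge1$ is less than $\delta$.

### An Upper Bound for the Exploration

Call round $j$ *good* if $|\hat\mu_s-\mu_s|\le r_s$ for all $s$ throughout its exploration and, if step 4 is reached, $|\tilde\mu_s-\mu_s|\le r_s$ for all $s$. By a union bound over arms and counts, the round fails to be good with probability at most

$$2d(d2^j+1)e^{-\beta_j}\le8^{-j}/L.$$

**Lemma 10.** *In a good round, an unsettled arm $s$ with the smallest count satisfies $\Delta_{(s)}\le2kr_s/\eta$.*

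*Proof.* Put $r=r_s$. Every arm $e$ satisfies $r_e\le\max\{r,\eta\hat\Delta_e/k\}$.

First suppose $\hat\pi_e\ne\pi_e^*$. By (F), some $y\in\mathcal Y(\hat\pi)$ through $e$ has $\mu^\top y\ge0$. Then

$$\hat g(y)\le(\mu-\hat\mu)^\top y\le\max\{kr,\eta\hat g(y)\}.$$

So $\hat\Delta_e\le\hat g(y)\le kr$, and thus $r_e\le r$.

Next let $y^s$ attain $\hat\Delta_s<kr/\eta$. Every arm $e$ on $y^s$ has $\hat\Delta_e\le\hat\Delta_s$, so again $r_e\le r$.

Obtain $\nu$ from $\hat\mu$ by adding $\hat\Delta_sy^s_s$ to coordinate $s$. Then $\nu^\top y\le0$ on $\mathcal Y(\hat\pi)$, with equality at $y^s$. Hence $\hat\pi$ and $\hat\pi+ty^s$ are both optimal for $\nu$ when $t>0$ is small.

One of these two flows differs from $\pi^*$ at $s$. By the preceding paragraphs, it differs from $\pi^*$ only on arms with $r_e\le r$. So (F) gives $y\in\mathcal Y(\pi^*)$ through $s$, supported on such arms, with $\nu^\top y\ge0$. Therefore

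$$\Delta_{(s)}\le-\mu^\top y\le(\nu-\mu)^\top y\le kr+\hat\Delta_s\le2kr/\eta.\qquad∎$$

### Obtain Theorem 5

By Lemma 10, an arm selected in a good round has $m_s\le8R^2k^2\beta_j/(\eta^2\Delta_{(s)}^2)$. A good round therefore reaches step 4 whenever

$$d2^j\ge d+8R^2k^2\mathbf H\beta_j/\eta^2.$$

Let $j_0$ be the first such $j$. Since $\beta_{j+1}\le2\beta_j$, the inequality also holds for all later $j$. We have $d2^{j_0}=O(X\log(XL))$ and $j_0=O(\log(XL))$.

If a good round reaches step 4, it accepts. In that case (4) gives $|-\mu^\top y-\hat g(y)|\le\eta\hat g(y)$ on $\mathcal Y(\hat\pi)$. So $\hat\pi=\pi^*$ and $\mathrm{Low}(\hat\mu)\le(1+\eta)^2\mathrm{Low}(\mu)$. It follows that a round $j>j_0$ is reached with probability at most $8^{-(j-1)}$, and the index of the last round has expectation at most $j_0+1$.

Round $j$ uses at most $3d2^j+S_j$ pulls, where

$$S_j=\frac{2R^2(L+j)}{(1-2\eta)^2}\sum_s\tau_s$$

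if step 4 is reached, and $S_j=0$ otherwise. We bound three contributions.

- The terms $3d2^j$ contribute $O(d2^{j_0})$ in expectation.
- Whenever step 4 is reached, Proposition 1 gives $\mathrm{Low}(\hat\mu)\le k\sum_s\hat\Delta_s^{-2}\le\sum_sr_s^{-2}\le d2^j/R^2$. So the terms $S_j$ from rounds that are not good contribute at most $\sum_j(8^{-j}/L)\cdot O((L+j)d2^j)=O(d)$.
- At most one good round reaches step 4, and it is the last round. Its term $S_j$ contributes at most
$$\frac{(1+\eta)^3}{(1-2\eta)^2}\,2R^2\,\mathrm{Low}(\mu)\,(L+j_0+1).$$

For $\eta=\epsilon/12$, the leading fraction is at most $1+\epsilon$. Finally, $R^2\mathrm{Low}(\mu)\le R^2k\mathbf H\le X$. Adding the three contributions proves the theorem. ∎
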